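\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remk}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\herm}{\mathsf{H}}

\begin{document}

\begin{frontmatter}

\title{Cubic NK-SVD: A Short Convergence Proof by Comparison of Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence theorem of Liu and Xia for cubic NK-SVD, whose refinement scheme alternates a cubic Newton step in a frequency with exact minimization in the gains. The theorem says that a bounded sequence of iterates approaches its set of limit points, and that all these points are critical. Our proof compares the objective at each iterate with its value at a fixed test point and passes to the limit. It uses only Taylor's formula, compactness, and the vanishing of a derivative at a minimum. It needs no estimate of step lengths, no decay of gradients, no continuity of the cubic model with respect to the iterate, and no uniqueness of minimizers. The hypotheses of strong convexity and of lower bounds on the objective and the regularization parameter can therefore be dropped. We also prove the extension to several frequencies, which Liu and Xia state without proof.
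\end{abstract}

\begin{keyword}
Line spectral estimation \sep cubic regularization \sep alternating minimization \sep convergence to critical points
\end{keyword}

\end{frontmatter}

\section{Introduction}

Line spectral estimation (LSE) asks for the frequencies and gains of a few sinusoids observed in noise. Since the frequencies rarely lie on a prescribed grid, methods such as Newtonized orthogonal matching pursuit \cite{nomp} refine a grid estimate over the continuum. The cubic NK-SVD algorithm of Liu and Xia \cite{liu-xia} does this within K-SVD \cite{k-svd}, using the cubic Newton step of Nesterov and Polyak \cite{np}. Its main guarantee \cite[Theorem~3]{liu-xia} is that a bounded sequence of iterates accumulates only at critical points. Two kinds of proof are known for such statements about block coordinate descent.

The first kind estimates the steps. Following Bolte, Sabach and Teboulle \cite{bst}, Liu and Xia prove a sufficient decrease inequality, sum it to show that the steps tend to zero, and bound the gradient by the step length. This takes two lemmas, which rest on four quoted ones, and the gradient bound is derived for the least-squares objective only. Amaral et al.\ \cite[Theorems~4.1--4.3]{amaral} follow a similar route for coordinate descent with adaptive high-order regularization on a box. Cristofari \cite{cristofari} obtains quantitative decrease estimates for greedy block selection.

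The second kind passes to the limit in the inequality that defines each update. It is classical for exact block minimization \cite{gs,tseng}, where Grippo and Sciandrone \cite{gs} showed that two blocks require neither convexity nor unique minimizers. The work closest to ours is that of Razaviyayn, Hong and Luo \cite[Theorems~1 and~2]{bsum}, who use this device for the minimization of upper models. They take limits of the models, which must therefore depend continuously on the iterate. The assumptions of \cite{liu-xia} do not ensure this, because the regularization parameter may be discontinuous. For nonconvex models in several blocks, their Theorem~2(b) also extracts limits of the intermediate iterates and identifies them by a uniqueness hypothesis.

In this paper, we eliminate the model \emph{before} taking the limit. The cubic model lies between the objective and the objective plus a fixed cubic penalty. Each iteration thus satisfies an inequality that contains neither derivatives nor the varying regularization parameter, and the theorem follows from its limit along one subsequence. The inequality for one cubic step is due to Nesterov and Polyak \cite[Lemma~4]{np}; it is quoted, but not used, in the appendix of \cite{liu-xia}. Our contribution is to show that this inequality, the classical limit argument and a three-point interpolation suffice for the whole theorem. Table~\ref{tab:compare} lists what is saved. Beyond elementary analysis, everything we use is proved below.

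\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
Ingredient & \cite{liu-xia} & \cite{amaral} & \cite[Thm.~2(b)]{bsum} & Thm.~\ref{thm:main}\\
\midrule
Sufficient decrease estimate & yes & yes & no & no\\
Gradient bounded by step length & yes & yes & no & no\\
Jointly continuous gradient or model & yes & yes & yes & no\\
Strong convexity or unique minimizers & yes & no & yes & no\\
\bottomrule
\end{tabular}
\caption{Ingredients of the stationarity proofs, each in its own setting.}
\label{tab:compare}
\end{table}

We write vectors and matrices in bold, $(\cdot)^{\herm}$ for the conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. Differentiability on $\mathbb{C}^T$ means real differentiability on $\mathbb{R}^{2T}$. For a real-valued function, the real gradient vanishes exactly when the Wirtinger derivative does.

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the problem and the iteration. Section~\ref{sec:convergence} contains the entire proof of the main theorem, and Section~\ref{sec:conclusion} concludes. The appendices treat several frequencies and check the hypotheses for LSE.

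\section{Problem Formulation}\label{sec:problem}

Let $\ba(x)=N^{-1/2}[1,e^{jx},\dots,e^{j(N-1)x}]^{\top}$ be the atom of frequency $x\in\mathbb{R}$. Fitting $R$ atoms with gains $\by_r\in\mathbb{C}^T$ to data $\bY\in\mathbb{C}^{N\times T}$ means minimizing
\begin{equation}\label{eq:mixture}
\Big\|\bY-\sum_{r=1}^R\ba(x_r)\by_r^{\herm}\Big\|_F^2 .
\end{equation}
If all terms but one are frozen and $\bE$ is the residual that they leave, the objective becomes
\begin{equation}\label{eq:single}
H(x,\by)=\|\bE-\ba(x)\by^{\herm}\|_F^2 .
\end{equation}
We work with a general function $H:\mathbb{R}\times\mathbb{C}^T\to\mathbb{R}$ of $\bz=(x,\by)$, of which \eqref{eq:single} is an example. Its critical set is
\[
\operatorname{crit}H=\{\bz:\nabla_xH(\bz)=0,\ \nabla_{\by}H(\bz)=\boldsymbol{0}\}.
\]

\section{Cubic NK-SVD Iteration}\label{sec:algorithm}

Let $L(\by)$ be a Lipschitz modulus of $\nabla^2_{xx}H(\cdot,\by)$. Given $\bz^k=(x^k,\by^k)$, denote the Taylor polynomial of $H(\cdot,\by^k)$ at $u$ by
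\[
P_k(x;u)=H(u,\by^k)+\nabla_xH(u,\by^k)(x-u)+\tfrac12\nabla^2_{xx}H(u,\by^k)(x-u)^2 ,
\]
and define the cubic model
\[
\xi_k(x)=P_k(x;x^k)+\frac{L(\by^k)}{6}|x-x^k|^3 .
\]
The next iterate is any pair satisfying
\begin{equation}\label{eq:scheme}
x^{k+1}\in\arg\min_x\xi_k(x),\qquad
\by^{k+1}\in\arg\min_{\by}H(x^{k+1},\by).
\end{equation}
This is the scheme (11)--(12) of \cite{liu-xia}, with the constant $H(\bz^k)$ added to the model. The convergence analysis, both there and here, concerns this scheme. It does not cover the sparse coding and grid search that supply starting points in the implementation.

\section{Convergence}\label{sec:convergence}

We first treat one frequency, under the following hypotheses.

\begin{assum}\label{assum:1}
(i) For every $\by$, the function $H(\cdot,\by)$ is twice differentiable and its second derivative is $L(\by)$-Lipschitz.

(ii) For every $x$, the function $H(x,\cdot)$ is differentiable.

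(iii) There is a constant $\lambda^+$ with $L(\by^k)\le\lambda^+$ for all $k$.
\end{assum}

\begin{remk}
Assumption~1 of \cite{liu-xia} contains these conditions. It also requires a lower bound on $H$, strong convexity in $\by$, and a lower bound on $L(\by^k)$. Theorem~\ref{thm:main} below therefore implies \cite[Theorem~3]{liu-xia}. The function \eqref{eq:single} is discussed in \ref{app:lse}.
\end{remk}

Taylor's formula with integral remainder gives, for all $x,u\in\mathbb{R}$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
|H(x,\by^k)-P_k(x;u)|
&=\Big|\int_u^x(x-t)\big[\nabla^2_{xx}H(t,\by^k)-\nabla^2_{xx}H(u,\by^k)\big]\,dt\Big|\\
&\le\frac{L(\by^k)}{6}|x-u|^3 .
\end{aligned}
\end{equation}
We draw two consequences. The second is automatic when $H$ is jointly continuous, as it is in \eqref{eq:single}.

\begin{lem}\label{lem:compare}
Let $\{\bz^k\}$ satisfy \eqref{eq:scheme} under Assumption~\ref{assum:1}.

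(i) The values $H(\bz^k)$ are nonincreasing, and
\begin{equation}\label{eq:compare}
H(\bz^{k+1})\le H(x,\by^k)+\frac{\lambda^+}{3}|x-x^k|^3
\quad\text{for all }x\in\mathbb{R},\ k\ge0 .
\end{equation}

(ii) If $\bz^k\to\bz^*=(x^*,\by^*)$ along a subsequence, then $H(\bz^k)\to H(\bz^*)$ along it.
\end{lem}

\begin{proof}
(i) Using \eqref{eq:scheme} and \eqref{eq:taylor} alternately,
\begin{equation}\label{eq:chain}
H(\bz^{k+1})\le H(x^{k+1},\by^k)\le\xi_k(x^{k+1})\le\xi_k(x)
\le H(x,\by^k)+\frac{\lambda^+}{3}|x-x^k|^3 .
\end{equation}
The choice $x=x^k$ gives $H(\bz^{k+1})\le H(\bz^k)$.

(ii) Let $k$ run through the subsequence. For fixed $x$ we have $H(x,\by^k)\to H(x,\by^*)$. By \eqref{eq:taylor}, the quadratics $P_k(\cdot\,;x^*)$ are therefore bounded at the three points $x^*$ and $x^*\pm1$, so their coefficients are bounded. Now \eqref{eq:taylor} gives $H(x^k,\by^k)=H(x^*,\by^k)+O(|x^k-x^*|)\to H(\bz^*)$.
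\end{proof}

Write $\omega(\bz^0)$ for the set of subsequential limits of $\{\bz^k\}$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{assum:1}, every bounded sequence $\{\bz^k\}$ satisfying \eqref{eq:scheme} has the following properties.

(i) $\emptyset\ne\omega(\bz^0)\subseteq\operatorname{crit}H$.

(ii) $\operatorname{dist}(\bz^k,\omega(\bz^0))\to0$ as $k\to\infty$.
\end{thm}

\begin{proof}
(i) Limit points exist by boundedness. Let $\bz^*=(x^*,\by^*)$ be one. By Lemma~\ref{lem:compare}, the values $H(\bz^k)$ decrease to $H(\bz^*)$. Fix $x$ and $\by$. For $k\ge1$, inequality \eqref{eq:compare} and the optimality of $\by^k$ give
\[
H(\bz^*)\le H(x,\by^k)+\frac{\lambda^+}{3}|x-x^k|^3,
\qquad H(\bz^*)\le H(x^k,\by).
\]
Let $\bz^k\to\bz^*$ along a subsequence. Since $H$ is continuous in each block separately,
\begin{equation}\label{eq:limit}
H(\bz^*)\le H(x,\by^*)+\frac{\lambda^+}{3}|x-x^*|^3,
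\qquad H(\bz^*)\le H(x^*,\by).
\end{equation}
The right-hand sides thus attain their minima at $x=x^*$ and $\by=\by^*$, respectively. Their derivatives there, which are $\nabla_xH(\bz^*)$ and $\nabla_{\by}H(\bz^*)$, must vanish.

(ii) Otherwise some subsequence stays at distance at least $\varepsilon>0$ from $\omega(\bz^0)$. Being bounded, it has a limit point, and this point belongs to $\omega(\bz^0)$, a contradiction.
\end{proof}

\begin{remk}
(i) The inequalities \eqref{eq:limit} say more than criticality. They show that $\nabla^2_{xx}H(\bz^*)\ge0$ and that $\by^*$ is a global minimizer of $H(x^*,\cdot)$.

(ii) Theorem~\ref{thm:main} holds for regularization of any order $p\ge1$. Let $L(\by)$ be a Lipschitz modulus of the $p$-th derivative in $x$, and use the Taylor polynomial of degree $p$ with the penalty $L(\by^k)|x-x^k|^{p+1}/(p+1)!$. The last term of \eqref{eq:chain} becomes $2\lambda^+|x-x^k|^{p+1}/(p+1)!$, and Lemma~\ref{lem:compare}(ii) uses $p+1$ points. Nothing else changes.
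\end{remk}

Liu and Xia state in \cite[Remark~3(i)]{liu-xia}, without proof, that their theorem extends to $R$ frequencies. With three or more blocks, even exact minimization can cycle near noncritical points \cite{powell}. Here strong convexity and a positive lower bound on the moduli become useful.

\begin{thm}\label{thm:multi}
Let $H(x_1,\by_1,\dots,x_R,\by_R)$ be continuous. Suppose that, with the other blocks fixed, it has a Lipschitz second derivative in each $x_r$, and is differentiable and $\nu$-strongly convex in each $\by_r$, for a fixed $\nu>0$. Update the $2R$ blocks cyclically as in \eqref{eq:scheme}, using Lipschitz moduli that lie in an interval $[\lambda^-,\lambda^+]\subset(0,\infty)$. Let $\bz^k$ be the point reached after $k$ sweeps. If $\{\bz^k\}$ is bounded, then both conclusions of Theorem~\ref{thm:main} hold, with $\operatorname{crit}H$ the set where all $2R$ partial gradients vanish.
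\end{thm}

The proof is given in \ref{app:multi}.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for cubic NK-SVD reduces to the chain \eqref{eq:chain} and its limit \eqref{eq:limit}. Because only function values pass to the limit, regularity in each block separately is enough, and the order of the regularization is immaterial. Like the original theorem, the result gives neither a rate nor convergence of the whole sequence to a single point.

\appendix

\section{Convergence Analysis for Several Frequencies}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $\bw^n$ be the point reached after $n$ single-block updates, so that $\bz^k=\bw^{2Rk}$. Let $\bu^n$ be the block of $\bw^n$ that is updated next, and write $\bw^n[\bu]$ for $\bw^n$ with this block replaced by $\bu$. Then
\begin{equation}\label{eq:block}
H(\bw^{n+1})\le H(\bw^n[\bu])+\frac{\lambda^+}{3}\|\bu-\bu^n\|^3
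\quad\text{for all }\bu .
\end{equation}
For a frequency this is contained in \eqref{eq:chain}, and for a gain it holds even without the last term. Suppose that $\bz^k\to\bz^*$ along a subsequence. Taking $\bu=\bu^n$ and using continuity, we see that $H(\bw^n)$ decreases to $H(\bz^*)$.

We claim that $\bw^{n+1}-\bw^n\to\boldsymbol{0}$. By strong convexity, a gain update lowers $H$ by at least $\frac{\nu}{2}\|\bw^{n+1}-\bw^n\|^2$. For a frequency update from $u$ to $u+s$, with model $\xi$, we reprove the decrease estimate of \cite[Lemma~4]{np}. Write
\[
\xi(u+ts)-H(\bw^n)=at+bt^2+c|t|^3,\qquad c\ge\lambda^-|s|^3/6 .
\]
This function of $t\in\mathbb{R}$ is smallest at $t=1$. Comparison with $t=-1$ gives $a\le0$, and differentiation gives $a+2b+3c=0$. Hence
\[
H(\bw^{n+1})-H(\bw^n)\le a+b+c=\frac{a-c}{2}\le-\frac{\lambda^-}{12}|s|^3 .
\]
Since $H(\bw^n)$ converges, the claim follows.

For each $i=0,\dots,2R-1$, we now have $\bw^{2Rk+i}\to\bz^*$ along the subsequence. Put $n=2Rk+i$ in \eqref{eq:block} and pass to the limit. With $\bu^*$ the $(i+1)$-th block of $\bz^*$, this gives
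\[
H(\bz^*)\le H(\bz^*[\bu])+\frac{\lambda^+}{3}\|\bu-\bu^*\|^3
\quad\text{for all }\bu .
\]
The right-hand side is smallest at $\bu^*$, so the partial gradient in this block vanishes at $\bz^*$. The existence of limit points and assertion (ii) follow from boundedness as before.
\end{proof}

\section{Properties of the Least-Squares Objective}\label{app:lse}

Since $\|\ba(x)\|=1$, the function \eqref{eq:single} equals
\[
\|\bE\|_F^2-2\Re\{(\bE\by)^{\herm}\ba(x)\}+\|\by\|^2 .
\]
It is smooth, and it is $2$-strongly convex in $\by$ with minimizer $\bE^{\herm}\ba(x)$. Put $\bD=j\operatorname{Diag}(0,1,\dots,N-1)$, so that $\ba'(x)=\bD\ba(x)$. Then
\[
|\partial_x^3H(x,\by)|=2\,|\Re\{(\bE\by)^{\herm}\bD^3\ba(x)\}|\le2\|\bD^3\bE\by\| .
\]
Thus $L(\by)=\mu+2\|\bD^3\bE\by\|$ is a valid modulus for any $\mu>0$, and with this choice both subproblems in \eqref{eq:scheme} have solutions. Moreover, $\|\by^k\|=\|\bE^{\herm}\ba(x^k)\|\le\|\bE\|_F$ for $k\ge1$, so Assumption~\ref{assum:1} holds.

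As a function of one pair $(x_r,\by_r)$, the mixture objective \eqref{eq:mixture} has the form \eqref{eq:single}, with $\bE$ depending continuously on the other pairs. The moduli above are at least $\mu$ and stay bounded along any bounded sequence of iterates. Hence Theorem~\ref{thm:multi} applies to \eqref{eq:mixture}.

\end{document}
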